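\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Dynamic R\&D Competition under Uncertainty:\\
A Short Proof of the Song--Zhao Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song and Zhao showed, under three parameter assumptions, that a two-stage R\&D
race of unknown feasibility has a unique symmetric pure equilibrium: firms
disclose early solutions, withhold later ones, and eventually exit. We give a
short proof that computes no posterior about feasibility and takes no
derivative. It rests on the fact that the ex ante return to a firm's own
research falls over time, whatever the opponent's disclosure policy. We keep the
first two assumptions and weaken the third to a bound on the research cost,
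whose constant cannot be improved. Uniqueness is understood up to disclosure
choices that affect no payoff.
\end{abstract}

\section{Introduction}

A firm that makes an intermediate discovery must decide what to do with it.
Think of a drug company that finds a molecule which, for all anyone knew, might
not have existed. Announcing the molecule secures the credit, but lets a rival
join the race for the finished drug. Silence risks the credit, but the rival may
lose hope and leave. When should the company speak, and how long should a
company without a molecule keep looking?

Song and Zhao \cite[Theorem 1]{SZ} answer both questions for two identical
firms. Under their assumptions A1--A3, recalled in Section 3, the unique
symmetric pure equilibrium has a ``disclose-withhold-exit'' form. Their proof
takes four lemmas and a four-part appendix. Most of the labor concerns exit. The
return to research is computed conditionally on a firm's information, which
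makes it a ratio of sums of exponentials, and this ratio is studied separately
in each of three time regions. In the middle region its numerator and
denominator are differentiated in turn, and the denominator requires a case
distinction on the prior together with A3.

In this paper we prove the theorem without those calculations. We measure
payoffs from date zero, so that no ratio appears. We also write the value of a
solution as half the total prize plus a premium for being ahead. The return to
research then depends on the opponent only through the probability that it has
no solution and the probability that it is silent. Neither can rise over time,
and both have nonnegative weight as long as half the prize pays for feasible
research. This single observation covers all three regions.

The condition just mentioned is the only consequence of A3 that we use, so the
theorem holds for more parameters than originally stated. We also allow
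arbitrary delays in disclosure, with no bound on the number of cutoffs. A
separate proposition, not needed for the theorem, shows that at any higher cost
compatible with A1 a symmetric pure equilibrium can fail to exist.

Section 2 discusses earlier work and Section 3 sets up the game. The results are
in Section 4, and Section 5 concludes.

\section{Literature Review}

Races with exponential discovery times go back to Loury \cite{Loury}. Choi
\cite{Choi} treats a two-stage race with an unknown success rate, and Bloch and
Markowitz \cite{BM} study delay in disclosing intermediate results.

The closest work is that of Song and Zhao \cite{SZ}. The model, the theorem and
the equations for the cutoffs are theirs. So is the comparison of immediate with
delayed disclosure, which Lemma 2 below condenses; a similar comparison of
exponential clocks appears in Banerjee, Goel and Krishnaswamy \cite{BGK}. Song
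and Zhao also isolate half the prize in their exit condition, and our cost bound
is the threshold in their welfare analysis. All references are to the arXiv
text. We have not been able to consult the later journal version, and we know of
no other proof of the theorem.

Weighting flow payoffs by the probability that no news has arrived is a standard
device in experimentation games; see Bonatti and H\"orner \cite{BH}. The
comparison of a shared prize with the cost of research is familiar from the
hidden equal-sharing contests of Halac, Kartik and Liu \cite{HKL}. What we add
is the visibly monotone form of the return to research, in (\ref{pi}) and
(\ref{phi}), and the remark that A3 supplies the sign it needs. No result from
these papers is used in our proofs.

\section{Model}

\subsection{The R\&D Competition Game}

The game is that of \cite{SZ}. Time is continuous and there is no discounting.
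Each of two firms pays a flow cost $c>0$ while it searches for a solution to
stage 1. Solutions arrive independently at a common rate $\lambda$, which equals
$H>0$ with probability $\alpha\in(0,1)$ and $0$ otherwise. A firm may exit for
good at any time. Neither a success in stage 1 nor an exit is seen by the
opponent.

A firm with the solution works on stage 2 at no cost, never exits, and finishes
at rate $\mu>0$, independently of its opponent. It may disclose the solution at
any time. Disclosure earns it $p_1>0$, unless the opponent has also solved stage
1, in which case each gets $p_1/2$. Disclosure also hands the solution to an
opponent that has not left. The first firm to finish stage 2 earns $p_2>0$ and
ends the game; if $p_1$ is still unclaimed, it is then awarded by the same rule.

Write $P=p_1+p_2$. The first two assumptions of \cite{SZ} are in force
throughout.

\medskip
\textbf{A1.} $\alpha HP>c$.

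\textbf{A2.} $p_1H>p_2\mu$.
\medskip

\noindent By A2 there is a unique $\Delta>0$ with
\[
e^{-(H+\mu)\Delta}=\frac{p_1H-p_2\mu}{HP}.
\]
In this notation the third assumption of \cite{SZ}, read by continuity when
$H=\mu$, is the following.

\medskip
\textbf{A3.}
$\displaystyle
\frac{HP}{c}\cdot\frac{(\frac H2-\mu)e^{-H\Delta}+\frac H2e^{-\mu\Delta}}{H-\mu}
-\frac{He^{-\mu\Delta}-\mu e^{-H\Delta}}{H-\mu}\ \ge\ e^{H\Delta}$.
\medskip

\noindent We replace it by a bound on the cost.

\medskip
\textbf{A3$'$.} $c\le HP/2$.
\medskip

Let $G(u)$ be the probability that a lone firm with $\lambda=H$ needs more than
$u$ units of time to complete both stages. Thus
$G(u)=(He^{-\mu u}-\mu e^{-Hu})/(H-\mu)$, or $(1+Hu)e^{-Hu}$ if $H=\mu$.

\begin{lem}
A3 implies $c<HP/2$, and hence A3$'$.
\end{lem}

\begin{proof}
Multiplied by $c$, A3 reads
$\frac{HP}{2}e^{-H\Delta}+(\frac{HP}{2}-c)G(\Delta)\ge ce^{H\Delta}$.
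If $c\ge HP/2$, the left side is at most $ce^{-H\Delta}$, which is less than the
right side.
\end{proof}

\subsection{Strategy, Information and Equilibrium}

Call a firm \textbf{silent} until it discloses or finishes. Once either firm
breaks silence, no decision remains. A pure strategy therefore determines an
exit time $T\in[0,\infty]$ for a firm without the solution, and a disclosure
date $d(t)\in[t,\infty]$, measurable in $t$, for a solution found at $t$. Both
plans are carried out only if silence lasts that long. We take a disclosure made
exactly at a firm's exit time to reach that firm. The finite-cutoff strategies
of \cite{SZ} are special cases.

As in \cite{SZ}, an \textbf{equilibrium} is a symmetric pure profile in which
each firm's continuation plan is optimal at every date.

Fix a strategy of the opponent with exit time $T<\infty$. Suppose that
$\lambda=H$ and that the opponent is left alone, hearing nothing from the other
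firm. Define
\begin{align*}
x(t)&=\Pr(\text{it has not solved stage 1 by }t)=e^{-H\min\{t,T\}},\\
S(t)&=\Pr(\text{it is silent throughout }[0,t]).
\end{align*}
Both functions are nonincreasing, and $S\ge x>0$. Finally, put
\[
\theta=\max\{T-\Delta,0\}.
\]

\section{Results}

\subsection{Characterization of Unique Equilibrium}

We study best replies to the strategy just fixed, first for a firm that has the
solution and then for one that is still searching. Let $\xi$ be an exponential
random variable with rate $\mu$, the time the firm needs for stage 2.

\begin{lem}
Suppose that a firm holds the solution at date $t$ and both firms are still
silent. Its optimal continuation payoff is $P/2+\pi(t)/S(t)$, where
\begin{equation}\label{pi}
\pi(t)=\tfrac12\max\bigl\{p_1x(t),\ P\,\E[x(t+\xi)]\bigr\}.
\end{equation}
If $t<\theta$, the only optimal disclosure date is $d=t$. If $t\ge\theta$, then
$d=\infty$ is optimal. If $t>\theta$, every optimal date satisfies $d>T$.
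\end{lem}

\begin{proof}
The firm knows that $\lambda=H$. If the opponent solves stage 1 before the firm
breaks silence, then $p_1$ is split and the race for $p_2$ is even, so the firm
expects $P/2$ whatever is disclosed. Otherwise it expects $P/2$ plus a premium.
The premium is $p_1/2$ if the firm breaks silence by disclosing at $d\le T$. It
is $P/2$ if the firm does so by finishing, or by disclosing at $d>T$.

Given silence at $t$, the opponent, left alone, lacks the solution at $u\ge t$
with probability $x(u)/S(t)$. Hence $S(t)$ times the expected premium is
$p_1x(t)/2$ for $d=t\le T$. For every $d>T$ it is
\[
\tfrac P2\,\E[x(\min\{d,t+\xi\})]=\tfrac P2\,\E[x(t+\xi)],
\]
since $x$ is constant from $T$ on. As $P>p_1$, this proves the lemma for $t>T$.

For $t\le T$ it remains to rank the dates $d$. We may condition on the opponent
lacking the solution at $t$, since otherwise there is no premium. For
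$u\in[t,T]$, neither firm has a further success by $u$ with probability
$e^{-(H+\mu)(u-t)}$. If there is a success, the first one is the firm's own with
probability $\mu/(H+\mu)$. With $q=P\mu/(H+\mu)$, twice the expected premium is
therefore
\[
\begin{cases}
q+(p_1-q)\,e^{-(H+\mu)(d-t)}&\text{if }t\le d\le T,\\
q+(P-q)\,e^{-(H+\mu)(T-t)}&\text{if }d>T.
\end{cases}
\]
By the definition of $\Delta$, we have $p_1-q=(P-q)e^{-(H+\mu)\Delta}>0$. So the
first line is maximized only at $d=t$, where it equals $p_1$. The second line is
below, equal to or above $p_1$ according as $t$ is below, equal to or above
$T-\Delta$. All the claims follow.
\end{proof}

Disclosure matters only when the opponent has no solution, and such an opponent
has nothing to disclose. This is why the cutoff $\theta$ depends on the
opponent's exit time alone. The next lemma is the heart of the proof.

\begin{lem}
A firm that plans to exit at $\tau<\infty$, and discloses optimally, has ex ante
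payoff $U(\tau)=\int_0^\tau\varphi(t)\,dt+B(\tau)$. Here
\begin{equation}\label{phi}
\varphi(t)=\alpha e^{-Ht}\Bigl[H\pi(t)+\Bigl(\frac{HP}{2}-c\Bigr)S(t)\Bigr]
-(1-\alpha)c,
\end{equation}
and $B(\tau)$ is $p_2/2$ times the probability that the opponent hands it the
solution by date $\tau$, before it has found its own. The function $B$ is
nondecreasing. Under A3$'$, the function $\varphi$ is strictly decreasing.
\end{lem}

\begin{proof}
At $t<\tau$ the firm is still searching, and paying $c$, with probability
$1-\alpha+\alpha e^{-Ht}S(t)$. Its own success has density $\alpha He^{-Ht}S(t)$
and is worth $P/2+\pi(t)/S(t)$. These terms give $\varphi$. The search can also
end with the opponent's disclosure, which is worth $p_2/2$ and gives $B$, or
with exit or the opponent's finishing, which are worth nothing.

The event defining $B(\tau)$ grows with $\tau$. Since $x$ is positive and
nonincreasing, so is $\pi$, by (\ref{pi}). Under A3$'$ the bracket in
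(\ref{phi}) is thus positive and nonincreasing, while $e^{-Ht}$ is strictly
decreasing.
\end{proof}

The same function $U$ governs later decisions. For a firm still searching at
$t$, the continuation payoff from exiting at $\tau\ge t$ is $U(\tau)-U(t)$
divided by the positive number $1-\alpha+\alpha e^{-Ht}S(t)$. Never exiting
yields $-\infty$ against any strategy, because the prizes are bounded and with
probability $1-\alpha$ the cost runs forever.

\begin{thm}
Assume A1, A2 and A3$'$; by Lemma 1, this includes all parameters satisfying
A1--A3. There are cutoffs $0\le t_1<t_2<\infty$ for which it is an equilibrium
that, as long as both firms are silent, each firm
\begin{align*}
&\text{discloses a solution that it holds at }t<t_1,\\
&\text{withholds a solution that it holds at }t\ge t_1,\\
&\text{exits if it has no solution at }t\ge t_2.
\end{align*}
This equilibrium is unique: every symmetric pure equilibrium has exit time
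$t_2$, has $d(t)=t$ for $t<t_1$, and has $d(t)>t_2$ for $t>t_1$.
\end{thm}

\begin{proof}
The argument is given in Appendix A.
\end{proof}

Uniqueness leaves open only the treatment of a solution found exactly at $t_1$,
an event of probability zero, and disclosure after $t_2$, when the opponent has
either left or found the solution itself. Neither affects a payoff. The
disclose, withhold and exit regions, by which \cite{SZ} describes a profile, are
completely determined. As in \cite{SZ}, the case $t_1=0$ is allowed.

\subsection{The Cost Bound}

Assumption A1 forces $c<HP$, and Theorem 1 covers $c\le HP/2$. No cost between
these values can be admitted without some further restriction.

\begin{prop}
Let $H$, $P$ and $c$ satisfy $HP/2<c<HP$. There are $\alpha,\mu,p_1,p_2$ with
$p_1+p_2=P$ for which A1 and A2 hold and no symmetric pure equilibrium exists.
\end{prop}

\begin{proof}
The construction is given in Appendix B.
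\end{proof}

At such a cost, research against an opponent that already has the solution loses
money. Continued silence after the exit date is evidence that the opponent has
left instead, and this can make a firm want to stay.

\vspace{2ex}
\noindent\textbf{Numerical Example}

Take the low-cost example of \cite{SZ}: $H=1$, $\mu=0.5$, $\alpha=0.8$, $p_1=1$,
$p_2=0.2$ and $c=0.2$. Then $\Delta\approx0.192$, and the zero of (\ref{Phi})
below gives $t_2\approx1.537$ and $t_1\approx1.345$. The values reported in
\cite{SZ} are $1.537$ and $1.346$.

\vspace{2ex}
\noindent\textbf{Discussion}

The welfare analysis of \cite{SZ} favors a single firm when $c>HP/2$. By Lemma
1, that case lies outside A3, as does the example there with $c=0.8$. We do not
claim that the equilibrium fails in that example. Proposition 1 shows only that
existence must be checked separately at such costs.

\section{Conclusion}

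Under A1, A2 and $c\le HP/2$, the theorem of Song and Zhao follows from two
facts about best replies. A firm withholds its solution when the opponent's exit
is less than $\Delta$ away, and the ex ante return to its own research is
decreasing. Neither fact depends on the opponent's disclosure policy or on
symmetric play. They may therefore help in the study of asymmetric equilibria,
which, like mixed ones, we have not considered.

\appendix
\section{Proof of Theorem 1}

\textbf{Part I: the cutoffs.} Say that a strategy with exit time $T<\infty$ has
\emph{threshold form} if $d(t)=t$ for $t<\theta$ and $d(t)>T$ for $t>\theta$.
Let the opponent use such a strategy. Almost surely it makes no disclosure in
$[\theta,T]$ and does not finish exactly at $T$. So $B$ is constant on
$[\theta,T]$, and $S$ is continuous at $T$.

Up to a null event, the opponent is silent through $T$ exactly when it has no
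success by $\theta$ and does not complete both stages in the remaining time
$T-\theta=\min\{T,\Delta\}$. Thus $S(T)=e^{-H\theta}G(T-\theta)$. Moreover $\pi$
is continuous, with $\pi(T)=Pe^{-HT}/2$. Hence $\varphi$ is continuous at $T$,
and $\varphi(T)$ equals
\begin{equation}\label{Phi}
\begin{split}
\Phi(T)={}&\alpha e^{-HT}\Bigl[\frac{HP}{2}e^{-HT}
+\Bigl(\frac{HP}{2}-c\Bigr)e^{-H\max\{T-\Delta,0\}}G(\min\{T,\Delta\})\Bigr]\\
&-(1-\alpha)c.
\end{split}
\end{equation}
Note that $\Phi(0)=\alpha HP-c>0$ by A1.

Under A3$'$ the bracket is positive, continuous and nonincreasing in $T$. So
$\Phi$ is continuous and strictly decreasing, with limit $-(1-\alpha)c<0$. Let
$t_2>0$ be its unique zero, and let $t_1=\max\{t_2-\Delta,0\}$.

\medskip
\noindent\textbf{Part II: uniqueness.} Take any equilibrium. Its exit time $T$
is finite, because never exiting yields $-\infty$. By Lemma 2 and symmetry it
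has threshold form, and $T$ must maximize $U$.

If $\Phi(T)>0$, then $\varphi>0$ near $T$. As $B$ is nondecreasing, a slightly
later exit raises $U$. If $\Phi(T)<0$, then $T>0$, so $\theta<T$, and
$\varphi<0$ near $T$. As $B$ is constant on $[\theta,T]$, a slightly earlier
exit raises $U$. Therefore $\Phi(T)=0$, which gives $T=t_2$ and $\theta=t_1$.

\medskip
\noindent\textbf{Part III: existence.} Let the opponent use the strategy in the
theorem, which has threshold form with $T=t_2$. By Lemma 2, the stated
disclosure rule is optimal at every date. By Lemma 3, $\varphi$ is strictly
decreasing, and $\varphi(t_2)=\Phi(t_2)=0$. The function $B$ is nondecreasing,
and is constant from $t_1$ on. Hence $U$ increases on $[0,t_2]$ and decreases
afterwards. A firm still searching at any date $t$ therefore does best to exit
at $\max\{t,t_2\}$. \qed

\section{Proof of Proposition 1}

Neither the derivation of (\ref{Phi}) nor the argument for $\Phi(T)=0$ in Part
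II uses A3$'$. So under A1 and A2, every equilibrium has threshold form and its
exit time is a zero of $\Phi$.

Put $a=HP-c>0$ and $b=c-HP/2>0$. Take $\mu=H$. Take $p_1>p_2$ with sum $P$, so
that A2 holds, and with $p_1-p_2$ so small that $\Delta>a/(bH)$. Then
\[
\Phi(T)=\alpha e^{-2HT}\bigl[a-bH\min\{T,\Delta\}\bigr]-(1-\alpha)c .
\]
This is strictly decreasing on $[0,a/(bH)]$ and negative afterwards. Now fix
$T=2a/(3bH)$ and choose $\alpha\in(0,1)$ with
$(1-\alpha)c=\alpha ae^{-2HT}/3$. Then $T$ is the only zero of $\Phi$, and
$\Phi(0)>0$, which is A1.

An equilibrium would thus have exit time $T$. For $u\ge0$ write $v=e^{-Hu}$. We
have $\pi(T+u)=Pe^{-HT}/2$. We also have $S(T+u)\le e^{-HT}(1+HTv)$, since the
right side is the probability that the opponent has not finished by $T+u$.
Substituting in (\ref{phi}),
\[
\varphi(T+u)\ \ge\ \alpha e^{-2HT}v\,(a-bHTv)-(1-\alpha)c
=\tfrac13\alpha ae^{-2HT}(1-v)(2v-1).
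\]
This is positive for $\frac12<v<1$. As $B$ is nondecreasing, a firm gains by
staying slightly beyond $T$, a contradiction. \qed

\end{document}
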